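# Polynomiality and Backward Stability of an Inexact Infeasible Interior Point Algorithm for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a primal-dual infeasible interior-point algorithm for semidefinite programming (SDP) whose polynomial iteration bound holds when all of its operations are inexact. Consider an SDP of order $n$ with $m\le n^2$ constraints. Suppose that it has a primal-dual solution with zero duality gap, and that a bound on the size of this solution is known. In units fixed by this bound and by the norm of the constraints, the algorithm reaches infeasibility $\epsilon$ and complementarity gap $\epsilon^2$ in $O(\sqrt n\ln(2n/\epsilon))$ iterations. Its output is therefore within $\epsilon$ of an exact solution of an SDP with data perturbed by $O(\epsilon)$. Each scaled search direction may have an error of constant size. In the standard model of floating-point arithmetic, a unit roundoff of order $\epsilon/(mn^{7.5}\ln(2n/\epsilon))$ suffices, and this dependence on $\epsilon$ is optimal up to the logarithm. Strict feasibility, strict complementarity, nondegeneracy and independence of the constraints are not required. The $O(n^2\ln(1/\epsilon))$ bound of Zhou and Toh requires exact updates and residuals that decrease with the gap.

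**Key Words.** semidefinite programming, infeasible interior point method, inexact search direction, finite precision, backward stability, polynomial complexity.

**AMS(MOS) subject classifications.** 90C22, 90C51, 65G50

## 1 Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, with $A\bullet B=\mathrm{Tr}(AB)$. Given $A_1,\dots,A_m,C\in\mathcal S^n$ and $b\in\mathbb R^m$, put $\mathcal AX=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^*y=\sum_i y_iA_i$. We study the semidefinite program

$$\min\ C\bullet X\quad\text{subject to}\quad \mathcal AX=b,\quad X\succeq0, \tag{1.1}$$

together with its dual

$$\max\ b^Ty\quad\text{subject to}\quad \mathcal A^*y+Z=C,\quad Z\succeq0. \tag{1.2}$$

A triple solves both problems with zero duality gap exactly when

$$\mathcal AX=b,\qquad \mathcal A^*y+Z=C,\qquad XZ=0,\qquad X,Z\succeq0. \tag{1.3}$$

Our standing assumption is that (1.3) has a solution $(X_*,y_*,Z_*)$ and that we know positive numbers $a$ and $\rho$ with

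$$a\ge\|\mathcal A\|_2,\qquad \rho\ge\frac4n\big(\mathrm{Tr}X_*+\mathrm{Tr}Z_*\big),\qquad \rho\ge2a\|y_*\|. \tag{1.4}$$

For $\epsilon\in(0,1)$, we call $(X,y,Z)$ an *$\epsilon$-approximate solution* if $X,Z\succeq0$ and

$$\|\mathcal AX-b\|\le\epsilon a\rho,\qquad \|\mathcal A^*y+Z-C\|\le\epsilon\rho,\qquad X\bullet Z\le\epsilon^2\rho^2. \tag{1.5}$$

The square in the last condition makes this stronger than the usual definition. It places $(X,Z)$ within $\epsilon\rho$ of an exactly complementary pair (Corollary 5.1). The scalar example $X=Z=\epsilon\rho$ shows that a gap of larger order would not do so.

Interior-point methods never solve their linear systems exactly. The error may come from an iterative solver or from rounding. Zhou and Toh [19] took both sources into account by allowing residuals in the Newton system. They proved that an infeasible method reduces its path parameter $\nu_k$ below $\epsilon$ in $O(n^2\ln(1/\epsilon))$ iterations, matching Zhang's bound [18] for exact directions. The residuals allowed at iteration $k$ are at most $\rho\nu_k\sigma_k$, where $\sum_k\sigma_k<\infty$, and the updates are exact. Their theorem thus ceases to apply once $\nu_k$ falls to the level of the rounding errors. To obtain (1.5) from it, one needs residuals of order $\epsilon^2$ or smaller.

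The iteration count has since been studied extensively. Bellavia and Pieraccini [2] analyzed another inexact infeasible method for SDP, and Iida and Yamashita [9] obtained the factor $n^{1.5}$ for linear programming. The factor $\sqrt n$ is classical for exact methods, also from an infeasible start if artificial variables or a self-dual embedding are used [4, 11, 17]. It persists for inexact directions that preserve feasibility; see Gondzio [6] for quadratic programming and Augustino et al. [1] for SDP. Song and Zhang [13] recently obtained $\tilde O(\sqrt m)$ iterations with a new barrier. Their fast solvers in [14] are analyzed in exact real arithmetic.

Much less is known when every operation is rounded. Gu [7] analyzed the errors in several SDP search directions and found stability to depend on the conditioning of certain matrices along the iteration. Sturm [15] proposed a product form of the iterates that avoids cancellation. Complexity bounds in finite precision were given by Vera [16] for linear programming and by Cucker, Peña and Roshchina [3] for second-order conic systems, with a precision governed by condition numbers. De Klerk and Vallentin [5] showed that polynomially many bits suffice for SDP when an inscribed and a circumscribed ball are known.

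We improve the theorem of Zhou and Toh in two main respects, assuming (1.4) and, for simplicity here, $m\le n^2$.

First, no error has to decrease during the run. Each scaled search direction may be wrong by $1/20$, and every update may have an error of a fixed size proportional to $\epsilon/\ln(2n/\epsilon)$, with a factor polynomial in $1/n$. The algorithm still attains (1.5) in $O(\sqrt n\ln(2n/\epsilon))$ iterations (Theorem 5.1).

Second, these requirements are met by ordinary floating-point arithmetic with

$$\log_2(1/\epsilon)+O\big(\log(2n)+\log\log(3n/\epsilon)\big)$$

bits (Theorem 5.2). The coefficient $1$ of $\log_2(1/\epsilon)$ cannot be lowered. No condition number enters, and the gap is driven to the order of the *square* of the unit roundoff, up to polynomial and logarithmic factors.

We do not claim the order $\sqrt n$ as new. The contribution is that it holds at this precision and with this accuracy. We know of no earlier polynomial SDP algorithm with such a guarantee.

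The algorithm is assembled from known devices. We use artificial variables in the manner of [11], and rescale the problem at each step as Karmarkar does [10]. The scaling is stored in product form, as in [15]. The iterates are exactly centered and approximately feasible, as in Permenter's geodesic method [12]. Our trace bounds use the familiar orthogonality argument of [18, 19]. The new step is the error analysis. Each update error defines a new problem, on which the iteration continues. An induction over all pairs of iterations then shows that these changes of problem are amplified only polynomially, however ill-conditioned the accumulated scaling becomes.

Section 2 sets up the path and its neighborhood. Sections 3 and 4 treat the search direction and the step. Section 5 states the algorithm and the main theorems, and derives the theorems from two lemmas. These are proved in Sections 6 and 7. Section 8 discusses limitations.

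The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and distances are measured in it. The symbol $\|\cdot\|_2$ denotes the induced operator norm. For an orthogonal projector $\Pi$, we write $\Pi^\perp$ for the complementary projector. Constants in $O(\cdot)$ are absolute.

## 2 An Infeasible Central Path and Its Neighborhood

Replacing $(A_i,b,C)$ by $(A_i/a,\ b/(a\rho),\ C/\rho)$ turns a triple $(X,y,Z)$ into $(X/\rho,\ ay/\rho,\ Z/\rho)$. We may therefore assume in all proofs that $a=\rho=1$. The starting point is $(I,0,I)$, with residuals

$$R^p=\mathcal AI-b,\qquad R^d=I-C.$$

Set

$$q=\lceil\sqrt m\,\rceil,\qquad N=n+2q+2. \tag{2.1}$$

Then $N\ge5$, and $N\le3n+2$ when $m\le n^2$. Let $\mathcal E\subset\mathcal S^N$ be the space of block diagonal matrices with blocks of orders $n,2q,1,1$. We write its primal and dual elements as

$$\bar X=\mathrm{diag}(X,S,\theta_p,\zeta),\qquad \bar Z=\mathrm{diag}(Z,Y,\xi,\theta_d).$$

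Choose $m$ distinct pairs $(r_i,s_i)$ with $1\le r_i\le q<s_i\le2q$, and let $J_i=e_{r_i}e_{s_i}^T+e_{s_i}e_{r_i}^T\in\mathcal S^{2q}$. Define $\mathcal J$ from the $J_i$ as $\mathcal A$ is defined from the $A_i$. Then

$$\mathrm{Tr}J_i=0,\qquad \|\mathcal J^*y\|=\sqrt2\,\|y\|,\qquad \|\mathcal J^*y\|_2\le\|y\|.$$

Let $\mathbf y(\bar Z)\in\mathbb R^m$ be the vector of the entries $Y_{r_is_i}$. The map $\mathbf y$ is linear, and $\|\mathbf y(\bar Z)\|\le\|\bar Z\|$.

Define

$$B_0=\mathrm{diag}(R^d,0,-n/2,1),\qquad B_i=\mathrm{diag}(-A_i,J_i,R^p_i,0),\quad i=1,\dots,m. \tag{2.2}$$

The second and fourth blocks show that, whatever the rank of $\mathcal A$,

$$\Big\|tB_0+\sum_iy_iB_i\Big\|^2\ge t^2+\|y\|^2. \tag{2.3}$$

Let $\mathcal R\subset\mathcal E$ be the span of $B_0,\dots,B_m$, and let $\Pi$ be the orthogonal projector onto it. Put $\mathcal X=I+\mathcal R^\perp$ and $\mathcal Z=I+\mathcal R$, with the complement taken in $\mathcal E$. The equations $B_i\bullet(\bar X-I)=0$ show that $\bar X\in\mathcal X$ if and only if

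$$\mathcal AX-b=\mathcal JS+\theta_pR^p,\qquad \zeta=1+\tfrac n2(\theta_p-1)+R^d\bullet(I-X). \tag{2.4}$$

Likewise, $\bar Z\in\mathcal Z$ if and only if, with $y=\mathbf y(\bar Z)$,

$$\mathcal A^*y+Z-C=\theta_dR^d,\qquad Y=I+\mathcal J^*y,\qquad \xi=1+\tfrac n2(1-\theta_d)+y^TR^p. \tag{2.5}$$

Our path consists of the positive definite pairs in $\mathcal X\times\mathcal Z$ with $\bar X\bar Z=\nu I$. It passes through $(I,I)$ at $\nu=1$. The leading blocks satisfy $XZ=\nu I$, and their infeasibility is measured by $S$, $\theta_p$ and $\theta_d$.

**Lemma 2.1** *We have $\|R^p\|,\|R^d\|\le N$. There are numbers $\zeta_*,\xi_*\ge\frac12$ such that*

$$\bar X_*=\mathrm{diag}(X_*,0,0,\zeta_*)\in\mathcal X,\qquad \bar Z_*=\mathrm{diag}(Z_*,\,I+\mathcal J^*y_*,\,\xi_*,\,0)\in\mathcal Z.$$

*Moreover $I+\mathcal J^*y_*\succeq\frac12I$, $\ \bar X_*\bullet\bar Z_*=0$, and $\|\bar X_*\|,\|\bar Z_*\|\le2N$.*

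**Proof.** Put $t_*=\mathrm{Tr}X_*+\mathrm{Tr}Z_*$. By (1.4), $t_*\le n/4$ and $\|y_*\|\le\frac12$. Since $R^p=\mathcal A(I-X_*)$ and $R^d=I-Z_*-\mathcal A^*y_*$,

$$\|R^p\|\le\sqrt n+\tfrac n4\le N,\qquad \|R^d\|\le\sqrt n+\tfrac n4+\tfrac12\le N.$$

Also $R^d\bullet(I-X_*)=n-t_*-y_*^TR^p$. Hence (2.4) and (2.5) hold for $\bar X_*$ and $\bar Z_*$ with

$$\zeta_*=1+\tfrac n2-t_*-y_*^TR^p,\qquad \xi_*=1+\tfrac n2+y_*^TR^p.$$

We have $|y_*^TR^p|\le\sqrt n/2+n/8$, so both numbers are at least

$$1+\tfrac n8-\tfrac{\sqrt n}2=\tfrac12+\tfrac18(\sqrt n-2)^2.$$

Their sum is at most $n+2$. Finally $\|\mathcal J^*y_*\|_2\le\frac12$. Thus $\|\bar X_*\|$ and $\|\bar Z_*\|$ are at most $n/4+\frac32\sqrt{2q}+n+2\le2N$, and the remaining claims are immediate. □

**Lemma 2.2** *Let $\mathcal L$ be a subspace of $\mathcal E$. Suppose that $\bar X$ is within distance $\varphi$ of $\bar X_1+\mathcal L^\perp$ and that $\bar Z$ is within distance $\varphi$ of $\bar Z_1+\mathcal L$. Then*

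$$\bar X\bullet\bar Z_1+\bar X_1\bullet\bar Z\le\bar X\bullet\bar Z+\bar X_1\bullet\bar Z_1+\varphi\big(\|\bar X\|+\|\bar Z\|+\|\bar X_1\|+\|\bar Z_1\|+\varphi\big).$$

**Proof.** There are $F,F'$ of norm at most $\varphi$ with $(\bar X+F-\bar X_1)\bullet(\bar Z+F'-\bar Z_1)=0$. Expand this product and apply the Cauchy–Schwarz inequality to the terms containing $F$ or $F'$. □

**Lemma 2.3** *Let $\bar X,\bar Z\in\mathcal E$ be positive semidefinite with $\|\bar X\|+\|\bar Z\|\le\frac{25}4N$. Suppose they are within distance $\varphi\le1$ of $\mathcal X$ and $\mathcal Z$, respectively. Put $\tau=\bar X\bullet\bar Z+11N\varphi$. Then $X\bullet Z_*\le\tau$, and*

$$\|\mathcal AX-b\|\le2N(\tau+\varphi),\qquad \|\mathcal A^*\mathbf y(\bar Z)+Z-C\|\le2N(\tau+\varphi).$$

**Proof.** Lemmas 2.1 and 2.2 give

$$X\bullet Z_*+\tfrac12(\mathrm{Tr}S+\theta_p+\theta_d)\le\bar X\bullet\bar Z_*+\bar X_*\bullet\bar Z\le\tau.$$

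Every term on the left is nonnegative. Applying (2.4) to the point of $\mathcal X$ nearest to $\bar X$, we get

$$\|\mathcal AX-b\|\le\varphi+\sqrt2(\mathrm{Tr}S+\varphi)+N(\theta_p+\varphi)\le2N(\tau+\varphi).$$

In the same way, (2.5) bounds the dual residual by $2\varphi+N(\theta_d+\varphi)\le2N(\tau+\varphi)$. □

At iteration $k$ the algorithm holds a rescaled problem. It is described by an orthogonal projector $\Pi_k$ on $\mathcal E$, with range $\mathcal R_k$, and a matrix $V_k\in\mathcal E$. Its two affine sets are

$$\mathcal X_k=V_k+\mathcal R_k^\perp,\qquad \mathcal Z_k=V_k+\mathcal R_k. \tag{2.6}$$

In these coordinates the current iterate is always $(I,I)$. The sum of the squared distances from $I$ to $\mathcal X_k$ and to $\mathcal Z_k$ is $\|V_k-I\|^2$. We therefore take as neighborhood

$$\mathcal N=\{V\in\mathcal E:\ \|V-I\|\le\tfrac14\}.$$

Since $N\ge5$, every $V\in\mathcal N$ satisfies

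$$\tfrac34I\preceq V\preceq\tfrac54I,\qquad \|V\|^2\le(\sqrt N+\tfrac14)^2\le\tfrac54N. \tag{2.7}$$

## 3 Inexact Search Direction

The conditions $\bar X\in\mathcal X_k$, $\bar Z\in\mathcal Z_k$, $\bar X\bar Z=I$, linearized at $(I,I)$, give the Newton system. With residuals in all three equations, it reads

$$\begin{aligned}
\Pi_k\Delta X&=\Pi_k(V_k-I)+r^p,\\
\Pi_k^\perp\Delta Z&=\Pi_k^\perp(V_k-I)+r^d,\\
\Delta X+\Delta Z&=r^c.
\end{aligned}\tag{3.1}$$

For zero residuals, the solution is $\Delta X=-\Delta Z=D_k^*$, where

$$D_k^*=(\Pi_k-\Pi_k^\perp)(V_k-I). \tag{3.2}$$

Thus $\|D_k^*\|=\|V_k-I\|$, $\ I+D_k^*\in\mathcal X_k$ and $I-D_k^*\in\mathcal Z_k$.

We accept as an inexact search direction any $D_k\in\mathcal E$ with

$$\|D_k-D_k^*\|\le\tfrac1{20}. \tag{3.3}$$

For a solution of (3.1), the matrix $D_k=\frac12(\Delta X-\Delta Z)$ satisfies

$$D_k-D_k^*=r^p-r^d-\tfrac12(\Pi_k-\Pi_k^\perp)r^c.$$

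Hence $\|r^p\|+\|r^d\|+\|r^c\|\le\frac1{20}$ is sufficient. This tolerance depends on none of $k$, $n$ and $\epsilon$.

## 4 Step Length and Rescaling

We take a full step, and absorb it into the coordinates. Let

$$T_k=I+\tfrac12D_k,\qquad \lambda=1-\frac1{40\sqrt N},\qquad \nu_k=\lambda^{4k}. \tag{4.1}$$

If $V_k\in\mathcal N$ and (3.3) holds, then $\|D_k\|\le0.3$, and so

$$0.85I\preceq T_k\preceq1.15I. \tag{4.2}$$

Let $\mathcal R'_{k+1}=T_k\mathcal R_kT_k$, with orthogonal projector $\Pi'_{k+1}$. Its orthogonal complement is $T_k^{-1}\mathcal R_k^\perp T_k^{-1}$. Define

$$V'_{k+1}=\lambda^{-2}\Big(\Pi'_{k+1}(T_k^{-1}V_kT_k^{-1})+(\Pi'_{k+1})^\perp(T_kV_kT_k)\Big). \tag{4.3}$$

The sets $\mathcal X'_{k+1}=V'_{k+1}+(\mathcal R'_{k+1})^\perp$ and $\mathcal Z'_{k+1}=V'_{k+1}+\mathcal R'_{k+1}$ then satisfy

$$\mathcal X_k=\lambda^2T_k\mathcal X'_{k+1}T_k,\qquad \mathcal Z_k=\lambda^2T_k^{-1}\mathcal Z'_{k+1}T_k^{-1}. \tag{4.4}$$

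The primed quantities describe an exact change of coordinates. The algorithm only computes approximations to them.

**Lemma 4.1** *Suppose that $V_k\in\mathcal N$ and (3.3) holds. If $V_{k+1}\in\mathcal E$ and $\|V_{k+1}-V'_{k+1}\|\le0.01$, then $V_{k+1}\in\mathcal N$.*

**Proof.** Drop the subscripts on $T$, $D$, $D^*$ and the primed quantities. Put

$$M_p=T^{-1}(I+D^*)T^{-1}-I,\qquad M_d=T(I-D^*)T-I.$$

Since $I+D^*\in\mathcal X_k$ and $I-D^*\in\mathcal Z_k$, these matrices may replace the first and second occurrences of $V_k$ in (4.3). Hence

$$\lambda^2V'-I=\Pi'M_p+(\Pi')^\perp M_d.$$

Using $T=I+D/2$, we find

$$M_p=T^{-1}\big(D^*-D-\tfrac14D^2\big)T^{-1},\qquad M_d=T(D-D^*)T-\tfrac34D^2-\tfrac14D^3.$$

By (3.3) and (4.2),

$$\|M_p\|\le\frac{0.05+0.0225}{0.85^2}\le0.101,\qquad \|M_d\|\le1.15^2(0.05)+0.0675+0.00675\le0.141.$$

Therefore $\|\lambda^2V'-I\|\le(0.101^2+0.141^2)^{1/2}\le0.175$. For $N\ge5$ we have $\lambda^{-2}\le1.023$ and $(\lambda^{-2}-1)\sqrt N\le0.052$. It follows that

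$$\|V'-I\|\le1.023(0.175)+0.052<0.24,$$

which proves the lemma. □

## 5 An Inexact Infeasible Interior Point Algorithm

The algorithm has an error level $\omega\in[0,0.01]$. Within the stated bounds, all errors are arbitrary and may be chosen by an adversary. The matrices $P_k,Q_k,L,G,H$ have the block structure of $\mathcal E$, but need not be symmetric.

**Algorithm.** Given $\epsilon\in(0,1)$, normalize the data as in Section 2 and let

$$K=\big\lceil20\sqrt N\ln(3N/\epsilon)\big\rceil.$$

Set $V_0=P_0=Q_0=I$. Choose an orthogonal projector $\Pi_0$ with $\|\Pi_0-\Pi\|_2\le\omega$.

For $k=0,1,\dots,K-1$:

- Find a direction $D_k$ satisfying (3.3), and set $T_k=I+D_k/2$.
- Find an orthogonal projector $\Pi_{k+1}$ and a matrix $V_{k+1}\in\mathcal E$ with
$$\|\Pi_{k+1}-\Pi'_{k+1}\|_2\le\omega,\qquad \|V_{k+1}-V'_{k+1}\|\le\omega. \tag{5.1}$$
- Find $P_{k+1}$ and $Q_{k+1}$ with
$$\|P_{k+1}-\lambda P_kT_k\|\le\omega\|P_k\|,\qquad \|Q_{k+1}-\lambda Q_kT_k^{-1}\|\le\omega\|Q_k\|. \tag{5.2}$$

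Finally, find $L,G,H$ and $y$ with

$$\begin{gathered}
\|LL^T-V_K\|\le\omega,\qquad \|G-P_KL\|\le\omega\|P_K\|,\qquad \|H-Q_KL\|\le\omega\|Q_K\|,\\
\|y-\mathbf y(HH^T)\|\le\omega\|H\|^2.
\end{gathered}\tag{5.3}$$

Let $G_1,H_1$ be the leading blocks of $G,H$. The output, in the original units, is the triple $(\rho G_1G_1^T,\ \rho y/a,\ \rho H_1H_1^T)$. The two matrices are returned in this factored form.

By Lemma 4.1, $V_k\in\mathcal N$ for all $k$, so the algorithm is well defined.

**Theorem 5.1** *Suppose that (1.4) holds and that*

$$\omega\le\frac{\epsilon}{2500(K+1)N^4}. \tag{5.4}$$

*Then, after $K=O(\sqrt N\ln(N/\epsilon))$ iterations, the output $(X,y,Z)$ is an $\epsilon$-approximate solution, and $|C\bullet X-C\bullet X_*|\le\epsilon\rho^2$. If $m\le n^2$, then $K=O(\sqrt n\ln(2n/\epsilon))$.*

For the next theorem we use the standard model of floating-point arithmetic [8, Section 2.2]. Each operation $+,-,\times,/,\sqrt{\ }$ returns the exact result multiplied by $1+\delta$, where $|\delta|\le u$ and $\delta$ is otherwise arbitrary. Overflow and underflow are excluded. We also allow each input entry to be read with a relative error of at most $u$.

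**Theorem 5.2** *There is an absolute constant $c>0$ with the following property. If (1.4) holds and*

$$u\le\frac{c\,\epsilon}{mN^{15/2}\ln(3N/\epsilon)},$$

*then the floating-point implementation in Section 7 returns an output satisfying the conclusions of Theorem 5.1. Each of its $K$ iterations takes $O(mN^3+m^2N^2)$ operations.*

**Corollary 5.1** *Under the hypotheses of either theorem, there are $X',Z',b',C'$ with*

$$\|X'-X\|\le\epsilon\rho,\quad \|Z'-Z\|\le\epsilon\rho,\quad \|b'-b\|\le2\epsilon a\rho,\quad \|C'-C\|\le2\epsilon\rho,$$

*such that $(X',y,Z')$ solves (1.3) exactly for the data $(\mathcal A,b',C')$.*

This mixed forward-backward bound is what we mean by backward stability. The proofs rest on the following two lemmas, which are established in Sections 6 and 7.

**Lemma 5.1** *Let $\varphi=50(K+1)N^2\omega$, and suppose that $\varphi\le10^{-3}$. Then there are positive semidefinite $\bar X,\bar Z\in\mathcal E$ such that, in the normalized units:*

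*(i) $\|\bar X\|+\|\bar Z\|\le\frac{25}4N$ and $\bar X\bullet\bar Z\le\frac54N\nu_K$;*

*(ii) $\bar X$ and $\bar Z$ are within distance $\varphi$ of $\mathcal X$ and $\mathcal Z$, respectively;*

*(iii) $\|GG^T-\bar X\|\le\varphi$, $\ \|HH^T-\bar Z\|\le\varphi$, and $\|y-\mathbf y(\bar Z)\|\le2\varphi$.*

*In addition, $\|G^TH\|\le2\sqrt{N\nu_K}+\varphi$.*

**Lemma 5.2** *Suppose that (1.4) holds. There is an absolute constant $c_1$ such that, if $\omega:=c_1mN^3u\le0.01$, the implementation in Section 7 meets all requirements of the Algorithm at error level $\omega$. It uses $O(mN^3+m^2N^2)$ operations per iteration.*

**Proof of Theorem 5.1.** Take $a=\rho=1$. By (5.4) and the choice of $K$,

$$\varphi\le\frac{\epsilon}{50N^2}\le10^{-3},\qquad \nu_K\le e^{-K/(10\sqrt N)}\le\frac{\epsilon^2}{9N^2}.$$

Apply Lemma 2.3 to the pair from Lemma 5.1. The number $\tau$ satisfies

$$\tau\le\tfrac54N\nu_K+11N\varphi\le0.36\,\epsilon/N.$$

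By (iii), both residuals of the output are at most $2N(\tau+\varphi)+3\varphi\le\epsilon$. The output matrices are positive semidefinite, and

$$\sqrt{X\bullet Z}=\|G_1^TH_1\|\le\|G^TH\|\le\frac{2\epsilon}{3\sqrt N}+\varphi\le\epsilon.$$

This proves (1.5). Finally,

$$C\bullet X-C\bullet X_*=X\bullet Z_*+y_*^T(\mathcal AX-b).$$

The first term lies between $0$ and $\tau+n\varphi/4\le\epsilon/2$. The second has absolute value at most $\epsilon/2$. ∎

**Proof of Theorem 5.2.** Since $K+1=O(\sqrt N\ln(3N/\epsilon))$, the level $\omega=c_1mN^3u$ satisfies (5.4) if $c$ is small enough. Apply Lemma 5.2 and Theorem 5.1. ∎

**Proof of Corollary 5.1.** Write $X-Z=X'-Z'$, where $X',Z'\succeq0$ are the positive and negative parts of $X-Z$. Then $X'Z'=0$ and $X-X'=Z-Z'$. Hence

$$\|X-X'\|^2=(X-X')\bullet(Z-Z')=X\bullet Z-X\bullet Z'-X'\bullet Z\le\epsilon^2\rho^2.$$

Take $b'=\mathcal AX'$ and $C'=\mathcal A^*y+Z'$, and use (1.5). ∎

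**Remark 1.** The precision in Theorem 5.2 is optimal up to the factor $O(mN^{15/2}\ln(3N/\epsilon))$. Take $n=m=1$, $A_1=1$, $C=0$ and $b=1\pm u/2$, with $u\le1$. Both problems satisfy (1.4) with $a=1$ and $\rho=6$. In both, $b$ may be read as $1$, and an algorithm then cannot distinguish them. For any $X$, one of the two primal residuals is at least $u/2$. So (1.5) cannot be guaranteed unless $u\le12\epsilon$.

**Remark 2.** (a) Assumption (1.4) includes a bound on $y_*$, which [19] does not use. That paper assumes instead that the $A_i$ are independent, and it uses a number $\rho_0$ with $\mathrm{Tr}X_*+\mathrm{Tr}Z_*\le n\rho_0$. In exact arithmetic this case reduces to ours. Orthonormalize the constraints, and replace $C$ by its projection onto the null space of $\mathcal A$. Then $\|y_*\|\le\|Z_*\|\le n\rho_0$, so (1.4) holds with $a=1$ and $\rho=4n\rho_0$. Replacing $\epsilon$ by $\epsilon/(4n)$ does not change the order of $K$.

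(b) The case $\omega=0$ corresponds to the setting of [19], where only the direction is inexact. The unscaled iterates $P_kP_k^T$ and $Q_kQ_k^T$ then have product $\nu_kI$. System (3.1) is the usual Newton system at this pair, with unscaled directions $P_k\Delta XP_k^T$ and $Q_k\Delta ZQ_k^T$. Thus $\Pi_k$ and $V_k$ need not be formed, except that $V_K$ is needed for the output.

Lemma 6.1 below gives $\|P_k^{-1}\|_2^2,\|Q_k^{-1}\|_2^2\le5N/\nu_k$. By (2.3), the distance to $\mathcal X$ is at most the norm of the residual in its defining equations. So (3.3) holds if the third equation is exact and the two unscaled feasibility residuals are at most $\nu_k/(200N)$. This is a test of the type used in [19], with a constant in place of the summable sequence $\sigma_k$.

## 6 Proof of Lemma 5.1

We have to carry the final point back through all $K$ changes of coordinates, each of which altered the problem. For $0\le k\le l\le K$, define the exact products

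$$P_{k,l}=\lambda^{l-k}T_kT_{k+1}\cdots T_{l-1},\qquad Q_{k,l}=\lambda^{l-k}T_k^{-1}T_{k+1}^{-1}\cdots T_{l-1}^{-1},$$

with $P_{k,k}=Q_{k,k}=I$. Since each $T_j$ is symmetric,

$$P_{k,l}^TQ_{k,l}=\lambda^{2(l-k)}I. \tag{6.1}$$

The pair $(V_l,V_l)$ lies in $\mathcal X_l\times\mathcal Z_l$. In the coordinates of iteration $k$ it becomes

$$X_{k,l}=P_{k,l}V_lP_{k,l}^T,\qquad Z_{k,l}=Q_{k,l}V_lQ_{k,l}^T.$$

These matrices are positive definite. Put $t_{k,l}=\|P_{k,l}\|^2+\|Q_{k,l}\|^2$. From (2.7) and (6.1),

$$\tfrac34t_{k,l}\le\mathrm{Tr}(X_{k,l}+Z_{k,l}),\qquad \|X_{k,l}\|+\|Z_{k,l}\|\le\tfrac54t_{k,l}, \tag{6.2}$$

$$X_{k,l}\bullet Z_{k,l}=\nu_{l-k}\|V_l\|^2\le\tfrac54N\nu_{l-k}. \tag{6.3}$$

Because of the errors (5.1), $X_{k,l}$ need not belong to $\mathcal X_k$. We construct a companion $\tilde X_{k,l}$ that does. Put $\Pi'_0=\Pi$, $V'_0=I$, $\mathcal X'_0=\mathcal X$ and $\mathcal Z'_0=\mathcal Z$, so that (5.1) also holds at index $0$. Start from $\tilde X_{l,l}=V_l$. For $j=l,l-1,\dots,0$, define

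$$E_{j,l}=-\Pi'_j(\tilde X_{j,l}-V'_j),\qquad \tilde X_{j-1,l}=\lambda^2T_{j-1}(\tilde X_{j,l}+E_{j,l})T_{j-1},$$

where the second definition is omitted for $j=0$. Then $\tilde X_{j,l}+E_{j,l}\in\mathcal X'_j$. By (4.4), $\tilde X_{j,l}\in\mathcal X_j$ for every $j$. Unrolling the recursion gives

$$\tilde X_{k,l}-X_{k,l}=\sum_{j=k+1}^lP_{k,j}E_{j,l}P_{k,j}^T. \tag{6.4}$$

Since $\Pi_j(\tilde X_{j,l}-V_j)=0$, we can write

$$E_{j,l}=(\Pi_j-\Pi'_j)(\tilde X_{j,l}-V_j)+\Pi'_j(V'_j-V_j).$$

Hence (5.1) yields

$$\|E_{j,l}\|\le\omega\big(\|\tilde X_{j,l}-V_j\|+1\big). \tag{6.5}$$

Define $\tilde Z_{j,l}\in\mathcal Z_j$ and its corrections in the same way, using $(\Pi'_j)^\perp$ and $T_{j-1}^{-1}$. The analogues of (6.4) and (6.5) hold, with $Q_{k,j}$ in place of $P_{k,j}$.

The size of the errors in (6.4) depends on the size of the products $P_{k,j}$. Conversely, bounding these products requires approximate feasibility. The next lemma establishes both facts together.

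**Lemma 6.1** *If $\varphi\le10^{-3}$, then for all $0\le k\le l\le K$,*

$$t_{k,l}\le5N, \tag{6.6}$$

$$\|\tilde X_{k,l}-X_{k,l}\|,\ \|\tilde Z_{k,l}-Z_{k,l}\|\le49(l-k)N^2\omega. \tag{6.7}$$

*Moreover, $E_{k,l}$ and its dual analogue have norm at most $7N\omega$.*

**Proof.** For any pair $(k,l)$, the last claim follows from the first two. Indeed, (6.2), (6.6) and (6.7) give, for $N\ge5$,

$$\|\tilde X_{k,l}-V_k\|+1\le\tfrac{25}4N+\varphi+\big(\sqrt N+\tfrac14\big)+1\le7N,$$

and (6.5) applies. The dual case is identical.

We prove (6.6) and (6.7) by induction on $l-k$. If $l=k$, then $t_{k,l}=2N$ and the differences in (6.7) vanish.

Let $l>k$. The induction hypothesis covers the pairs $(j,l)$ with $k<j\le l$, so $\|E_{j,l}\|\le7N\omega$ for these $j$. It also covers the pairs $(k,j)$ with $k\le j<l$, so $t_{k,j}\le5N$ for these $j$. For the remaining pair, (4.2) gives the provisional bound

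$$t_{k,l}\le0.85^{-2}\,t_{k,l-1}\le7N.$$

Each term in (6.4) therefore has norm at most $(7N)(7N\omega)$. The same holds on the dual side, and (6.7) follows.

In particular, $X_{k,l}$ and $Z_{k,l}$ are within distance $\varphi$ of $V_k+\mathcal R_k^\perp$ and $V_k+\mathcal R_k$, respectively. Apply Lemma 2.2 with $\bar X_1=\bar Z_1=V_k$. Using (2.7), (6.2), (6.3), the provisional bound, and $2\|V_k\|\le\sqrt{5N}\le N$, we obtain

$$\begin{aligned}
\tfrac9{16}t_{k,l}&\le V_k\bullet(X_{k,l}+Z_{k,l})\\
&\le\tfrac54N+\tfrac54N+\varphi\big(\tfrac{35}4N+N+\varphi\big)\le2.51N.
\end{aligned}$$

Thus $t_{k,l}\le5N$, and the induction is complete. □

It remains to compare the stored factors with the exact products.

**Lemma 6.2** *If $\varphi\le10^{-3}$, then for $0\le k\le K$,*

$$\|P_k\|\le2.5\sqrt N,\qquad \|P_k-P_{0,k}\|\le5.6\,kN\omega.$$

*The same bounds hold for $Q_k$ and $Q_{0,k}$.*

**Proof.** The case $k=0$ is clear. Put $\Delta_j=P_j-\lambda P_{j-1}T_{j-1}$. Then

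$$P_k-P_{0,k}=\sum_{j=1}^k\Delta_jP_{j,k}.$$

Suppose the bounds hold for indices below $k$. By (5.2), $\|\Delta_j\|\le2.5\sqrt N\,\omega$ for $j\le k$. By (6.6), $\|P_{j,k}\|\le\sqrt{5N}$. This proves the second bound at index $k$. It follows that $\|P_k\|\le\sqrt{5N}+\varphi\le2.5\sqrt N$. The proof for $Q_k$ is the same. □

**Proof of Lemma 5.1.** Take $\bar X=X_{0,K}$ and $\bar Z=Z_{0,K}$. Part (i) follows from (6.2), (6.3) and (6.6).

The matrix $\tilde X_{0,K}+E_{0,K}$ belongs to $\mathcal X$. By Lemma 6.1, its distance from $\bar X$ is at most $49KN^2\omega+7N\omega\le\varphi$. The dual side is the same, which proves (ii).

For (iii), put $G'=P_{0,K}L$ and $H'=Q_{0,K}L$. From (2.7) and (5.3) we have $\|L\|_2\le1.12$. Therefore $\|G'\|,\|H'\|\le2.51\sqrt N$. By Lemma 6.2,

$$\|G-G'\|,\ \|H-H'\|\le2.5\sqrt N\omega+1.12(5.6KN\omega)\le\frac{\varphi}{7N}.$$

Consequently, each of $GG^T-G'G'^T$, $\ HH^T-H'H'^T$ and $G^TH-G'^TH'$ has norm at most

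$$\frac\varphi{7N}\big(5.02\sqrt N+\varphi\big)\le\frac\varphi2.$$

Also

$$\|G'G'^T-\bar X\|=\|P_{0,K}(LL^T-V_K)P_{0,K}^T\|\le5N\omega\le\varphi/2,$$

and likewise for $H'H'^T-\bar Z$. This gives the first two bounds in (iii). Since $\|H\|^2\le7N$, (5.3) gives $\|y-\mathbf y(\bar Z)\|\le7N\omega+\varphi\le2\varphi$.

Finally, $G'^TH'=\sqrt{\nu_K}\,L^TL$ by (6.1), and $\|L^TL\|=\|LL^T\|\le\|V_K\|+\omega\le2\sqrt N$. Hence $\|G^TH\|\le2\sqrt{N\nu_K}+\varphi$. ∎

## 7 Proof of Lemma 5.2

We store only the diagonal blocks of block matrices, and only the upper triangle of a symmetric matrix. Elements of $\mathcal E$ are identified with vectors of length $\dim\mathcal E\le N^2$ by multiplying off-diagonal entries by $\sqrt2$. This identification is an isometry. Performing it in floating point adds a relative error $O(u)$ to each entry.

**Procedure.**

- Normalize the data, and form the matrix with columns $B_0,\dots,B_m$. Compute its thin orthogonal factor $\hat U_0$ by Householder QR.
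- At iteration $k$:
  1. Compute $T_k=I+\hat U_k\hat U_k^T(V_k-I)-\frac12(V_k-I)$, applying $\hat U_k^T$ and then $\hat U_k$.
  2. Compute an inverse $W$ of $T_k$, column by column, by Cholesky factorization.
  3. Replace each column $M\in\mathcal E$ of $\hat U_k$ by $T_kMT_k$. Compute the thin orthogonal factor $\hat U_{k+1}$ of the result by Householder QR.
  4. Compute $F_p=WV_kW$, $\ F_d=T_kV_kT_k$, and
  $$V_{k+1}=\lambda^{-2}\big(F_d+\hat U_{k+1}\hat U_{k+1}^T(F_p-F_d)\big).$$
  5. Compute $P_{k+1}=\lambda P_kT_k$ and $Q_{k+1}=\lambda Q_kW$.
- Compute a Cholesky factor $L$ of $V_K$. Then compute $G=P_KL$, $\ H=Q_KL$ and $y=\mathbf y(HH^T)$.

Step 3 dominates the cost, and takes $O(mN^3+m^2N^2)$ operations.

Put $\upsilon=mN^3u$. By taking $c_1$ large, we may assume that $\upsilon$ is smaller than any given absolute constant. We use facts A1–A4 of the Appendix.

Every matrix passed to the QR routine will have $m+1\le N^2$ columns, at most $N^2$ rows, and Frobenius norm $O(N)$. By A2, its backward error is $O(\upsilon)$. Furthermore, the associated exactly orthonormal factor $U_k$ satisfies $\|\hat U_k-U_k\|=O(\upsilon)$. We *define* $\Pi_k=U_kU_k^T$. By A1, the computed value of $\hat U_k(\hat U_k^Tv)$ differs from $\Pi_kv$ by $O(\upsilon)\|v\|$. These bounds come from a single QR factorization, so their constants do not grow with $k$.

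*Initialization.* In the normalized units, $\|A_i\|\le1$, $\ \|b\|\le n/4$ and $\|C\|\le n/4+\frac12$. By Lemma 2.1 and $\sqrt m\le N$, the matrix with columns $B_0,\dots,B_m$ has norm $O(N)$. Reading and normalizing the data, and forming this matrix, cause an error $O(N^3u)$. The only long sums here are the $m$ traces, each with error $O(n^{3/2}u)$.

By (2.3), the exact matrix has smallest singular value at least $1$. Thus A2 and A4 give $\|\Pi_0-\Pi\|_2=O(\upsilon)$.

*One iteration.* Assume inductively that $V_k\in\mathcal N$. Define $D_k=2(T_k-I)$, where $T_k$ is the stored matrix. Step 1 evaluates $I+D_k^*/2$, so $\|D_k-D_k^*\|=O(\upsilon)$. Hence (3.3) and (4.2) hold.

By A3, each column of $W$ has error $O(N^2u)$. Therefore

$$\|W-T_k^{-1}\|=O(N^{5/2}u).$$

The matrices $T_k$, $W$ and $V_k$ are all within Frobenius distance $O(1)$ of $I$. Their entrywise absolute values consequently have operator norm $O(1)$. By A1, multiplying a matrix $M$ by one of them causes a rounding error $O(Nu)\|M\|$.

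Apply the map $M\mapsto T_kMT_k$ exactly to the columns of $U_k$. The resulting matrix has range $\mathcal R'_{k+1}$, and its singular values lie in $[0.85^2,1.15^2]$. The matrix formed in Step 3 differs from it by $O(\upsilon)$. By A2 and A4,

$$\|\Pi_{k+1}-\Pi'_{k+1}\|_2=O(\upsilon).$$

In Step 4, the matrices $F_p$ and $F_d$ differ from $T_k^{-1}V_kT_k^{-1}$ and $T_kV_kT_k$ by $O(N^{5/2}u)$. Both are within distance $O(1)$ of $I$, so $\|F_p-F_d\|=O(1)$. Comparison with (4.3) now gives

$$\|V_{k+1}-V'_{k+1}\|=O(\upsilon).$$

The errors in Step 5 are $O(Nu)\|P_k\|$ and $O(N^{5/2}u)\|Q_k\|$. A relative error $O(u)$ in $\lambda$ is covered by these estimates. So (5.1) and (5.2) hold if $c_1$ is large enough. Lemma 4.1 then gives $V_{k+1}\in\mathcal N$, which continues the induction.

*Output.* By A3, $\|LL^T-V_K\|=O(N^2u)$, and hence $\|L\|=O(\sqrt N)$. By A1, the errors in $G$, $H$ and $y$ are $O(N^{3/2}u)\|P_K\|$, $\ O(N^{3/2}u)\|Q_K\|$ and $O(Nu)\|H\|^2$, respectively. The last bound also covers the conversion of $y$ to the original units. This proves (5.3). ∎

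## 8 Concluding Remarks

Under (1.4), polynomial complexity does not require the errors of an interior-point method to shrink with the gap. Errors of one fixed size, nearly proportional to $\epsilon$, are compatible with infeasibility $\epsilon$, gap $\epsilon^2$ and $O(\sqrt N\ln(N/\epsilon))$ iterations. The reason is that the scaled problem remains well conditioned, while the ill-conditioned factors $P_k$ and $Q_k$ are only multiplied and never inverted.

The result has several limitations. The accuracy is relative to the given bound $\rho$, and $\rho$ must also bound $y_*$ as in (1.4). The floating-point implementation stores a dense basis, so it does not exploit sparsity in the $A_i$. The factor $mN^{15/2}$ comes from worst-case estimates and is too large to predict behavior in double precision. Theorem 5.2 concerns the standard rounding model, without simulated extra precision.

We do not know whether the factor $\ln(1/\epsilon)$ in the precision can be removed. Nor do we know whether the same precision suffices for a method that accesses $\mathcal A$ only through matrix-vector products and uses little memory.

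## Appendix

We collect the facts used in Section 7. In A1–A3, each bound is valid when the displayed multiples of $u$ are below a suitable absolute constant. Absolute values of matrices are taken entrywise.

**A1.** ([8, Section 3.5]) If $M_1M_2$ has inner dimension $s$, the computed product differs from it entrywise by at most $O(su)|M_1||M_2|$.

**A2.** ([8, Theorem 19.4 and equation (19.13)]) Apply Householder QR to $M\in\mathbb R^{s\times r}$, with $s\ge r$. Let $\hat U$ and $\hat R$ be the computed thin factors. Then there is a matrix $U$ with orthonormal columns such that

$$M+\Delta M=U\hat R,\qquad \|\Delta M\|=O(sru)\|M\|,\qquad \|\hat U-U\|=O(sr^{3/2}u).$$

**A3.** ([8, Theorems 10.3, 10.4 and 10.7]) Let $M\in\mathcal S^N$ have eigenvalues in $[\frac12,2]$. Cholesky factorization runs to completion, and the computed factor satisfies $\|LL^T-M\|=O(N^2u)$. The computed solution of $Mx=v$ satisfies $(M+\Delta M)\hat x=v$ with $\|\Delta M\|=O(N^2u)$.

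**A4.** Let $M$ have full column rank and smallest singular value $\sigma$, and suppose $\|\tilde M-M\|_2<\sigma$. Then the orthogonal projectors onto the two ranges satisfy

$$\|\Pi_{\tilde M}-\Pi_M\|_2\le\|\tilde M-M\|_2/\sigma.$$

Indeed, the ranges have equal dimension, so the left side equals $\|\Pi_{\tilde M}^\perp\Pi_M\|_2=\|\Pi_{\tilde M}^\perp(M-\tilde M)M^+\|_2$, where $M^+$ is the pseudoinverse.
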